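# Fisher Information-Based Design of Probe Routes: Constant-Factor Optimality with Repeated Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiment design for network tomography usually allocates probes over a given list of paths. We optimize the routes as well, for loss tomography with link success rates in \([1/2,1)\) and for Gaussian jitter tomography. Link traversals are independent, and error is measured by the Cramér–Rao bound (CRB) at a given parameter value. Suppose that the network is 3-edge-connected after merging its monitors, which is necessary for identifiability without repeated links. If a probe may cross each link twice, we determine the optimal error over all routes up to an absolute constant. The worst-link error has a closed form, the total error is given by a convex program with cut constraints, and designs within a constant factor of either optimum are computable in polynomial time. Four crossings give constant-factor weighted A-optimal and D-optimal designs in every connected network. With one crossing, no polynomial-time constant-factor A-optimal design algorithm exists unless P = NP.

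## I. Problem Formulation

### A. Network Model

Let \(G=(V,L)\) be a connected undirected network with a nonempty set \(M\subseteq V\) of monitors. A *route* \(p\) is a nonempty walk whose two ends are monitors, possibly the same one. Its row \(a_p\) in the measurement matrix counts how often it crosses each link. Let \(P_K\) be the set of routes with \(a_{p,l}\le K\) for all \(l\). Thus \(P_1\) contains all cycle-free paths between monitors, and \(P_2\) contains the round trips that use each link at most once per direction.

Let \(G^*\) be obtained from \(G\) by merging the monitors into one *root*, keeping loops and parallel links. Write \(\partial S\) for the set of links leaving a node set \(S\). Several results assume
\[
|\partial S|\ge 3\quad\text{for every nonempty } S\subseteq V\setminus M. \tag{C}
\]
By Lemma 1, every network that is identifiable from \(P_1\) satisfies (C).

### B. Loss and Jitter Tomography

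We use the two observation models of He et al. [1], with all link traversals independent. Each model assigns a *length* \(w_l>0\) to link \(l\) and has a *noise function* \(c\).

1) *Packet loss:* A traversal of \(l\) succeeds with probability \(\theta_l\). We assume throughout that \(1/2\le\theta_l<1\); end-to-end loss is unrestricted. Put \(w_l=-\ln\theta_l\) and \(c(\ell)=e^{\ell}-1\).

2) *Delay jitter:* A traversal of \(l\) adds an \(N(0,\theta_l)\) variable. Put \(w_l=\theta_l\) and \(c(\ell)=2\ell^2\).

A *design* \(\phi\) is a distribution over routes. With \(\ell_p=a_p^Tw\), its per-probe Fisher information matrix (FIM) for \(w\) is
\[
J(\phi)=\sum_p \phi_p\,\frac{a_pa_p^T}{c(\ell_p)}. \tag{1}
\]
The CRB after \(N\) probes is \(J^{-1}/N\). We assign infinite error to a singular FIM. For loss, the CRB for \(\theta_l\) is \(\theta_l^2\) times that for \(w_l\). Our variance guarantees therefore also hold for \(\theta\), with constants changed by at most a factor of 4.

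### C. Main Problem: Joint Design of Routes and Rates

Given \(G\), \(M\), \(\theta\) and \(K\), we want a design on all of \(P_K\) that minimizes the total error \(\operatorname{Tr}J^{-1}\) (A-optimality) or a related criterion. The set \(P_K\) can be exponentially large.

He et al. [1] solve the allocation problem in closed form for \(|L|\) independent paths and ask how to optimize over more. Later work treats longer lists [2] and online allocation [3], but still takes the list as input. Route constructions have aimed at identifiability [4], [5], information orthogonality [6], or sparse recovery [7], [8]. To our knowledge, none of these gives a constant-factor guarantee against the best CRB over all routes.

Let \(d_l\) be the distance, under the lengths \(w\), from \(M\) to the nearer endpoint of \(l\). Define the *price* of \(l\) by
\[
\pi_l=c(2d_l+w_l)-c(2d_l)=
\begin{cases}
e^{2d_l}(1-\theta_l)/\theta_l & \text{for loss},\\
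2\theta_l(4d_l+\theta_l) & \text{for jitter}.
\end{cases} \tag{2}
\]
For a link set \(F\), write \(\pi(F)=\sum_{l\in F}\pi_l\), and likewise for other vectors. We prove the following.

- Under (C) and for fixed \(K\ge2\), the optimal worst-link CRB is \(\Theta(\pi(L)/N)\) (Theorem 6).
- Under the same assumptions, a cut program gives the A-optimal value up to a constant, and a constant-factor design is computable in polynomial time (Theorem 9).
- For \(K=4\), weighted A-optimal and D-optimal design have constant-factor algorithms without (C) (Theorem 11).
- For \(K=1\), A-optimal design has no such algorithm unless P = NP, even under (C) (Theorem 12).

The constants are explicit but large, and we have not optimized them. As in [1], designs are computed for a given \(\theta\). Since \(c\) is increasing, a design computed from upper bounds on \(w\) retains its error bound at all smaller \(w\).

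We take \(\theta\) rational. Then the prices are rational, and the length comparisons used below are exact; for loss they compare products of rationals.

### D. Example

Arrange \(n\) triangles in a row and join consecutive triangles by perfect matchings. Make the first triangle's nodes monitors. Add \(n\) further nodes, each linked to the three nodes of the last triangle. This network satisfies (C). Give every link jitter variance 1.

A cycle-free route uses at most six of the \(3n\) added links, and has length at least \(2(n-1)\) if it uses any. The corresponding diagonal entries of \(J\) thus sum to \(O(n^{-2})\). Every design on cycle-free paths therefore has total error \(\Omega(n^4)\). Theorem 9 and Corollary 10 give a design on \(P_2\) with error \(O(n^3)\). Allowing a second crossing saves a factor of order \(|L|\) in probes.

## II. Preliminary

### A. Identifiability and Spanning Trees

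Both parts of the first lemma are known; see [4] and [9].

**Lemma 1.** (a) If the measurement matrix of \(P_1\) has full column rank, then (C) holds. (b) Under (C), one can find in polynomial time spanning trees \(\tau_1,\tau_2,\tau_3\) of \(G^*\) such that no link belongs to all three.

*Proof.* Every route crosses \(\partial S\) an even number of times. For \(P_1\), a cut with one link thus gives a zero column, and a cut with two links gives equal columns. This proves (a).

For (b), double every link of \(G^*\). The result is 6-edge-connected. By the Tutte–Nash-Williams theorem it has three edge-disjoint spanning trees, which can be found in polynomial time [10]. □

### B. Packing of Rooted Trees

We use a theorem of Bang-Jensen, Frank and Jackson [11], in the algorithmic form due to Post and Swamy [12].

**Theorem 2 ([11], [12]).** Consider a rooted digraph with nonnegative rational capacities, in which each non-root node has at least as much incoming as outgoing capacity. Let \(\lambda_v\) be the maximum flow from the root to \(v\), and let \(\Lambda>0\) be rational. One can find in polynomial time rooted out-trees, not necessarily spanning, with weights summing to \(\Lambda\), such that:

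1) the trees using an arc have total weight at most its capacity;
2) the trees containing \(v\) have total weight at least \(\min(\Lambda,\lambda_v)\).

### C. Unnormalized Designs

For route weights \(\nu_p\ge0\), define
\[
\operatorname{cost}(\nu)=\sum_p\nu_pc(\ell_p),\qquad R(\nu)=\sum_p\nu_pa_pa_p^T .
\]
Both are linear in \(\nu\). The design \(\phi_p=\nu_pc(\ell_p)/\operatorname{cost}(\nu)\) satisfies
\[
J(\phi)=R(\nu)/\operatorname{cost}(\nu). \tag{3}
\]
Every design arises in this way from weights of cost 1.

## III. Fundamental Limit over All Routes

### A. Link Prices

The noise of a route is nonlinear in its links. We first bound it from below by a sum of prices.

View each link as a segment of length \(w_l\). The *depth* \(d(\zeta)\) of a point \(\zeta\) is its distance from \(M\). Define the *potential* of a curve in the network as the integral of \(c'(2d(\zeta))\) along it. In both models \(c'\) is nonnegative and increasing.

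**Lemma 3.** The potential of link \(l\) lies between \(\pi_l\) and \(2\pi_l\). Every route satisfies \(\pi^Ta_p\le c(\ell_p)\).

*Proof.* A point of \(l\) at distance \(t\le w_l/2\) along \(l\) from either end has depth at least \(d_l+t\). Hence the potential of \(l\) is at least
\[
2\int_0^{w_l/2}c'(2d_l+2t)\,dt=\pi_l .
\]
A point at distance \(t\le w_l\) from the shallower end has depth at most \(d_l+t\). Hence the potential is at most \(\frac12[c(2d_l+2w_l)-c(2d_l)]\). This equals \(\pi_l(e^{w_l}+1)/2\) for loss and \(8d_lw_l+4w_l^2\) for jitter. Both are at most \(2\pi_l\).

After travelling distance \(t\), a route has depth at most \(\min(t,\ell_p-t)\). Its potential is therefore at most \(2\int_0^{\ell_p/2}c'(2t)\,dt=c(\ell_p)\). It is also at least \(\pi^Ta_p\). □

### B. The Cut Region

Let \(\mathcal X\) be the set of vectors \(x\ge0\) for which some \(z\in\mathbb R^L\) satisfies
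\[
z\ge x,\qquad \pi^Tz\le1,\qquad z(\partial S)\ge2x_l, \tag{4}
\]
where the last constraint ranges over all \(S\subseteq V\setminus M\) and all links \(l\) with an endpoint in \(S\). We interpret \(x_l\) as the precision of link \(l\) and \(z_l\) as its probe traffic.

**Proposition 4.** For every design on \(P_K\),

1) \(\sum_l\pi_lJ_{l,l}\le K\);
2) there is an \(x\in\mathcal X\) with \(J_{l,l}\le K^2x_l\) for all \(l\).

*Proof.* Put \(\nu_p=\phi_p/c(\ell_p)\), \(z=\sum_p\nu_pa_p\), and \(x_l=\sum_{p:\,a_{p,l}>0}\nu_p\). Then \(z\ge x\), and Lemma 3 gives \(\pi^Tz\le1\). A route using a link with an endpoint in \(S\) crosses \(\partial S\) at least twice, so (4) holds. Finally, \(J_{l,l}=\sum_p\nu_pa_{p,l}^2\) is at most both \(Kz_l\) and \(K^2x_l\). □

*Remark:* We apply this through the inequality \((J^{-1})_{l,l}\ge1/J_{l,l}\). Its right side is the CRB for link \(l\) when all other links are known. The task is to approach this bound while estimating all links together.

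## IV. Near-Optimal Experiment Design

### A. From Trees to Routes

A *comb* \((B,F)\) consists of a tree \(B\) of \(G^*\) containing the root and a set \(F\) of links, called *teeth*, each with an endpoint on \(B\). It is *clean* if \(B\) and \(F\) share no link.

The next lemma is a converse to Lemma 3: all teeth can be measured at a cost linear in the prices. Using a connected backbone to reach arbitrary subsets of links is the idea of [7] and the "hub" of [8]. We combine it with a classical weighing design [13] and with tour splitting as in vehicle routing [14]. Here the potential determines where the tour is split.

**Lemma 5.** Let \(\kappa=192\). For every comb, one can compute in polynomial time weights \(\nu\) on \(P_4\) such that
\[
R(\nu)\succeq\operatorname{diag}(\mathbf 1_F),\qquad
\operatorname{cost}(\nu)\le\kappa\,(\pi(B)+\pi(F)).
\]
If the comb is clean, the routes lie in \(P_2\) and use each link at most once per direction.

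*Proof.* In \(G\), the tree \(B\) becomes a forest with one monitor in each component, counting isolated monitors as components. Fix for each tooth an endpoint on \(B\), called its *foot*. We treat the components separately, so assume that \(B\) is a tree of \(G\).

*Step 1: Measuring a piece.* A *piece* \((T,E)\) is a tree \(T\) of \(G\) containing a monitor, together with a nonempty set \(E\) of links touching \(T\). Its length is \(w(T)+w(E)\).

For \(\xi\in\{0,1\}^E\), a depth-first tour of \(T\) with a round trip over each selected link has row \(a=2\cdot\mathbf 1_T+2\xi\). It lies in \(P_4\). If \(T\cap E=\emptyset\), it uses each link at most once per direction.

Let the bits \(\xi_l\) be uniform and pairwise independent. Nonconstant columns of a Sylvester–Hadamard matrix give such bits on at most \(2|E|\) sample points. Use their probabilities as route weights, omitting the empty walk if it occurs. Then
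\[
R=\mathbb E[aa^T]\succeq\operatorname{Cov}(a)=\operatorname{diag}(\mathbf 1_E),
\]
and the cost is at most \(c(2w(T)+2w(E))\). It remains to distribute the teeth among short pieces.

*Step 2: Grouping the teeth.* Traverse a depth-first tour of \(B\) at unit speed, starting at its monitor. For each tooth, insert one excursion from its foot to its midpoint and back. By Lemma 3, the resulting curve has potential at most \(4(\pi(B)+\pi(F))\).

Take the first ungrouped tooth. Suppose its excursion reaches the midpoint at time \(t\) and depth \(\delta\). Put
\[
\sigma=\min(\delta,\tfrac12\ln2)\ \text{ for loss},\qquad \sigma=\delta\ \text{ for jitter}.
\]
Form a group \(F'\) from the teeth whose excursions reach their midpoints during \([t,t+\sigma/3]\), and repeat.

These time intervals are disjoint. Each lies within the tour, because depth changes at speed at most 1 and the tour ends at depth 0. The potential accumulated during one interval is at least
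\[
\int_0^{\sigma/3}c'(2\delta-2s)\,ds=\tfrac12\left[c(2\delta)-c(2\delta-2\sigma/3)\right]. \tag{5}
\]

*Step 3: Each group needs at most two pieces, each of length at most \(\delta+\sigma\).* If \(F'=\{l\}\), take as \(T\) a shortest path from \(M\) to the shallower endpoint of \(l\). This path avoids \(l\). The piece has length \(d_l+w_l=\delta+w_l/2\le\delta+\sigma\).

Otherwise, let \(B'\) be the subtree of \(B\) visited between the first and last midpoints of the group. It contains all the feet. In that time the curve covers every link of \(B'\), and its excursions cover at least half of each tooth. Thus
\[
w(B')+w(F')\le2\sigma/3 .
\]
A shortest path \(Q\) from \(M\) to the nodes of \(B'\) has length at most \(\delta+\sigma/3\). So the piece \((Q\cup B',F')\) has length at most \(\delta+\sigma\).

The path \(Q\) meets \(B'\) only at its last node, so only its last link \(l\) can belong to \(F'\). If it does, remove \(l\) from \(F'\) and add the piece \((Q-l,\{l\})\). For a clean comb, every piece now has \(T\cap E=\emptyset\).

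*Step 4: The cost.* We claim that
\[
c(2\delta+2\sigma)\le12\left[c(2\delta)-c(2\delta-2\sigma/3)\right]. \tag{6}
\]
For jitter, this reduces to \(4\le12\cdot\frac59\). For loss, put \(q=e^{-2\sigma/3}\), so that (6) reads \(q^{-3}-e^{-2\delta}\le12(1-q)\). If \(\sigma=\frac12\ln2\), the left side is below 2 and the right side exceeds 2. If \(\sigma=\delta\), the left side is \(q^{-3}(1-q^6)\le2\cdot6(1-q)\).

By Steps 1 and 3, a group costs at most \(2c(2\delta+2\sigma)\). By (5) and (6), this is at most 48 times the potential of its interval. Summing over groups gives \(\kappa=48\cdot4\). Each tooth belongs to the set \(E\) of exactly one piece, so the bound on \(R\) follows as well. □

### B. Worst-Link Design

**Theorem 6.** Assume (C) and \(K\ge2\). Then
\[
\frac{\pi(L)}{K}\le\min_{\phi\text{ on }P_K}\ \max_l\,(J^{-1})_{l,l}\le3\kappa\,\pi(L).
\]
A design on \(P_2\) with \(\lambda_{\max}(J^{-1})\le3\kappa\pi(L)\) is computable in polynomial time.

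*Proof.* By Proposition 4, some link has \(J_{l,l}\le K/\pi(L)\), which gives the lower bound.

For the upper bound, apply Lemma 5 to the three clean combs \((\tau_i,L\setminus\tau_i)\) from Lemma 1, and add the weights. Every link is a tooth at least once, so \(R\) dominates the identity matrix. The cost is at most \(3\kappa\pi(L)\). Now apply (3). □

*Remark (small loss):* For loss, one can omit the splitting and apply Step 1 to each component of the three combs. Put \(W=w(L)\). The expected route lengths sum to \(\sum_i(W+w(\tau_i))\le5W\), and each route has \(c(\ell_p)\le\ell_pe^{2W}\). The worst-link error is then at most \(5We^{2W}\). Probing each link separately, with monitors everywhere, gives at best \(\sum_lc(w_l)\ge W\). Thus, under (C) and as \(W\to0\), one monitor matches separate direct measurement with \(5+o(1)\) times as many probes.

*Remark (monitor placement):* For jitter, \(4\theta_l\delta_l\le\pi_l\le8\theta_l\delta_l\), where \(\delta_l\) is the depth of the midpoint of \(l\). If \(G\) is 3-edge-connected, (C) holds for every placement. Placing \(k\) monitors to minimize the worst-link error on \(P_2\) is then, up to a constant, a weighted \(k\)-median problem. It therefore has a constant-factor algorithm [15].

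### C. A-Optimal Design

The total error calls for different precisions on different links. Define
\[
\Psi=\min_{x\in\mathcal X}\ \sum_l\frac1{x_l}. \tag{7}
\]
For a vector \(x\), write \(L_t=\{l:x_l\ge t\}\). It suffices below to treat rational solutions of (4), because they are dense in that polytope and the set of designs is compact.

*1) Structure of the cut region:* We first convert a solution of (4) into rooted subgraphs. They must cover whole connected sets, so that a link appears together with a cycle that bypasses it.

**Lemma 7.** Given a solution \((x,z)\) of (4), one can compute in polynomial time connected subgraphs \(H_j\) of \(G^*\), each containing the root, and weights \(\gamma_j\ge0\), such that \(\sum_j\gamma_j\pi(H_j)\le2\) and
\[
\sum_{j:\,C\subseteq H_j}\gamma_j\ \ge\ \min_{l\in C}x_l \tag{8}
\]
for every nonempty connected link set \(C\) of \(G^*\).

*Proof.* Let \(\Lambda=\max_lx_l\), which we may assume positive. Replace each non-loop link by two opposite arcs of capacity \(z_l/2\). Every node is balanced. By (4) and the max-flow min-cut theorem, \(\lambda_v\ge x_l\) for each non-root endpoint \(v\) of \(l\).

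Apply Theorem 2, and assign the trees consecutive subintervals of \([0,\Lambda)\) with lengths equal to their weights. Let \(T(s)\) be the tree at point \(s\). Then \(\int\pi(T(s))\,ds\le\pi^Tz\le1\). Each endpoint of \(l\) lies in \(T(s)\) on a set of measure at least \(x_l\).

Call a nonempty link set a *cluster* if it is the link set of a component of some \(L_t\), \(t>0\), in \(G^*\). Two clusters are nested or disjoint, and there are at most \(|L|\) of them. For a cluster \(Q\), put \(t_Q=\min_{l\in Q}x_l\). Its *parent* is the smallest strictly larger cluster, if there is one; the parent has a smaller value of \(t_Q\).

Working from parents to children, we choose sets \(E_Q\subseteq[0,\Lambda)\) of measure \(t_Q\). Start with the parent's set, or the empty set if there is no parent. Enlarge it to measure \(t_Q\) by adding the leftmost points \(s\) at which \(T(s)\) contains a node of \(Q\). This is possible because the set of all such points has measure at least \(t_Q\). Define
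\[
H(s)=T(s)\cup\bigcup_{Q:\,s\in E_Q}Q .
\]

A maximal cluster with \(s\in E_Q\) did not inherit \(s\), so it touches \(T(s)\). Hence \(H(s)\) is connected.

The sets \(E_Q\) of the clusters containing a link \(l\) are nested, and the largest has measure \(x_l\). Therefore
\[
\int\pi(H(s))\,ds\le\pi^Tz+\pi^Tx\le2 .
\]

A connected set \(C\) with \(\min_{l\in C}x_l=t>0\) lies in a cluster with \(t_Q=t\). It is thus contained in \(H(s)\) on a set of measure at least \(t\).

Each cluster introduces at most one new breakpoint. So \(H(s)\) is constant on polynomially many intervals, whose lengths we take as the weights \(\gamma_j\). □

*2) Bypassing links:* On \(P_2\), a link cannot serve as both backbone and tooth. A link of high precision may have no bypass of comparable precision. The next lemma bounds how many links suffer from this.

Assume (C). For \(i=1,2,3\), fix an order \(\prec_i\) on \(L\) that lists the links of \(\tau_i\) first. Given \(x>0\), let \(y_l\) be the largest \(t\) such that, for some \(i\), link \(l\) is the \(\prec_i\)-last link of a cycle of \(G^*\) contained in \(L_t\). Loops count as cycles. Every link lies outside some \(\tau_i\), so \(y_l\) is well defined and positive.

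**Lemma 8.** For every \(t>0\),
\[
|\{l:y_l<t\}|\le3\,|\{l:x_l<t\}| .
\]
Consequently, \(\sum_l1/y_l\le3\sum_l1/x_l\).

*Proof.* Put \(D=L\setminus L_t\). Scan \(L_t\) in the order \(\prec_i\), keeping each link that closes no cycle. The resulting forest \(\Phi_i\) consists of exactly those links of \(L_t\) that are not last on any cycle in \(L_t\). It contains \(\tau_i\setminus D\) and has at most \(|\tau_i|\) links. Hence
\[
|\Phi_i\setminus\tau_i|\le|\tau_i\cap D| .
\]
A link of \(L_t\) with \(y_l<t\) belongs to all three forests and lies outside some \(\tau_i\). There are therefore at most \(\sum_i|\tau_i\cap D|\le2|D|\) such links. Adding the links of \(D\) proves the first claim. Integrating it against \(t^{-2}\,dt\) over \((0,\infty)\) proves the second. □

*3) Optimal experiment design:* We can now prove the main result.

**Theorem 9.** Assume (C) and \(K\ge2\). Then
\[
\frac{\Psi}{K^2}\le\min_{\phi\text{ on }P_K}\operatorname{Tr}J(\phi)^{-1}\le18\kappa\,\Psi .
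\]
A design on \(P_2\) with \(\operatorname{Tr}J^{-1}\le36\kappa\Psi\) is computable in polynomial time.

*Proof.* Proposition 4 gives \(\operatorname{Tr}J^{-1}\ge\sum_l1/J_{l,l}\ge\Psi/K^2\).

For the upper bound, take a solution of (4) with \(x>0\), and apply Lemma 7. For each \(H_j\) and each \(i\), let \(B_{i,j}\) be the spanning tree of \(H_j\) obtained by the greedy scan in order \(\prec_i\). Apply Lemma 5 to the clean comb \((B_{i,j},H_j\setminus B_{i,j})\), multiply its weights by \(\gamma_j\), and sum over \(i\) and \(j\). The total cost is at most
\[
3\kappa\sum_j\gamma_j\pi(H_j)\le6\kappa .
\]

Fix a link \(l\), with the index \(i\) and cycle \(C\) that define \(y_l\). Whenever \(C\subseteq H_j\), the scan rejects \(l\), so \(l\) is a tooth. By (8), this happens with total weight at least \(y_l\). Thus \(R\succeq\operatorname{diag}(y)\). By (3) and Lemma 8,
\[
\operatorname{Tr}J^{-1}\le6\kappa\sum_l\frac1{y_l}\le18\kappa\sum_l\frac1{x_l}.
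\]

It remains to solve (7). The program is convex, and minimum-cut computations separate the constraints (4). Under (C), the point \(x_l=z_l=1/\pi(L)\) is feasible. We may therefore restrict to
\[
\frac1{|L|\,\pi(L)}\le x_l\le\frac1{\pi_l}.
\]
The ellipsoid method [16] then finds, in polynomial time, a rational feasible point of value at most \(2\Psi\). □

For equal links, the program reduces to a square-root rule. It has the form of the fixed-basis solution in [1], but now describes the optimum over all routes.

**Corollary 10.** If all links have the same parameter \(\theta\), then
\[
\Big(\sum_l\sqrt{\pi_l}\Big)^2\le\Psi\le2\Big(\sum_l\sqrt{\pi_l}\Big)^2 .
\]
Here \(\pi_l=(1-\theta)\theta^{-2h_l-1}\) for loss and \(\pi_l=2\theta^2(4h_l+1)\) for jitter, where \(h_l\) is the hop distance from \(M\) to the nearer endpoint of \(l\).

*Proof.* The lower bound follows from \(\pi^Tx\le1\) and the Cauchy–Schwarz inequality.

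For the upper bound, take \(x_l=\pi_l^{-1/2}/(2\sum_k\sqrt{\pi_k})\) and \(z=2x\), so that \(\pi^Tz=1\). Suppose \(l\) has an endpoint in \(S\). A shortest path from \(M\) to that endpoint crosses \(\partial S\) at a link \(k\) with \(h_k\le h_l\). Then \(z_k\ge2x_l\), so (4) holds. □

*Remark (role of the assumption):* Theorem 9 fails without (C). Take a line of \(n\) links with unit jitter variance and a monitor at one end. Then \(P_2\) consists of the \(n\) prefix round trips, whose matrix is triangular with diagonal entries 2. Every design has error at least \(\frac14\big(\sum_{k=1}^n\sqrt{c(2k)}\big)^2=\Omega(n^4)\), whereas \(\Psi=O(n^3)\).

*Remark (few routes suffice):* Apply the sparsification theorem of [17] to the vectors \(u_p=\sqrt{\phi_p}\,(a_p/\sqrt{c(\ell_p)},1)\). It gives multipliers \(s_p\ge0\), at most \(4(|L|+1)\) of them nonzero, with
\[
\sum_pu_pu_p^T\preceq\sum_ps_pu_pu_p^T\preceq9\sum_pu_pu_p^T .
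\]
The last coordinate shows that \(\sum_ps_p\phi_p\le9\). The design proportional to \(s_p\phi_p\) thus uses \(O(|L|)\) routes and has FIM at least \(J(\phi)/9\).

### D. Weighted A-Optimal and D-Optimal Design

With four crossings, a backbone link can also be a tooth. This removes (C) and gives a guarantee for each link separately.

**Theorem 11.** Let the network be connected. For every design \(\phi'\) on \(P_K\), there is a design \(\phi\) on \(P_4\) with
\[
J(\phi)\succeq\frac1{4\kappa K^2}\operatorname{diag}\big(J_{l,l}(\phi')\big)_{l\in L}.
\]
Moreover, each of the following criteria can be minimized over \(P_4\) within a factor of \(128\kappa\) in polynomial time:

1) \(\sum_l\omega_l(J^{-1})_{l,l}\), for any positive rational weights \(\omega_l\);
2) \((\det J)^{-1/|L|}\).

*Proof.* Given a nonzero \(x\in\mathcal X\), apply Lemma 7. For each \(H_j\), form a comb from any spanning tree of \(H_j\), with all links of \(H_j\) as teeth. Apply Lemma 5 and sum with weights \(\gamma_j\). The cost is at most \(4\kappa\), and (8) with \(C=\{l\}\) gives \(R\succeq\operatorname{diag}(x)\). Hence \(J\succeq\operatorname{diag}(x)/(4\kappa)\). Proposition 4 now gives the first claim.

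For any design on \(P_4\), Proposition 4 supplies an \(x\in\mathcal X\) with \(J_{l,l}\le16x_l\). Then \((J^{-1})_{l,l}\ge1/(16x_l)\), and Hadamard's inequality gives \(\det J\le\prod_l16x_l\). So each criterion is at least \(1/16\) of the minimum over \(\mathcal X\) of the corresponding convex function, \(\sum_l\omega_l/x_l\) or \(\prod_lx_l^{-1/|L|}\).

Minimize that function within a factor of 2 by the ellipsoid method. The feasible point \(z_l=2x_l=1/\pi(L)\) bounds the relevant range of \(x\), as before. The construction above then loses at most \(16\cdot2\cdot4\kappa\). □

*Remark:* We do not know whether these two criteria have constant-factor algorithms on \(P_2\), or whether A-optimality has one on \(P_2\) without (C).

## V. Hardness without Repeated Links

The second crossing is necessary for the algorithm of Theorem 9. We reduce from a result of Bazgan, Santha and Tuza [18]: unless P = NP, no polynomial-time algorithm finds a path through a fixed positive fraction of the nodes of every cubic Hamiltonian graph.

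**Theorem 12.** Fix either observation model and any constant \(\rho\). Unless P = NP, no polynomial-time algorithm lists a design on \(P_1\) whose total error is at most \(\rho\) times the optimum over cycle-free routes. This holds even for networks identifiable from cycle-free routes. In particular, A-optimal design has no constant-factor algorithm over \(P_1\), or over cycle-free routes, unless P = NP.

*Proof.* Let \(X\) be a cubic Hamiltonian graph on \(n\ge8\) nodes.

*The network.* Replace each node of \(X\) by a gadget. The gadget has a strip of nodes \(1,\dots,n\), with a link \(\{u,v\}\) whenever \(1\le v-u\le3\). It also has three ports, each linked to strip nodes 1 and \(n\). Each edge of \(X\) becomes a link between ports, with each port used once. Attach three degree-one monitors to every port and to each of the first four and last four strip nodes.

Call a strip link *ordinary* if it avoids nodes 1 and \(n\), and call all other links *special*. There are \(\Theta(n^2)\) ordinary links and \(O(n)\) special links.

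For loss, give monitor links \(\theta_l=1/2\) and all others \(\theta_l=1-1/(2|L|)\). For jitter, use 1 and \(1/|L|\), respectively. A route in \(P_1\) contains exactly two monitor links, and its other links have total length at most 1. Thus \(3\le c(\ell_p)\le18\), and
\[
\tfrac1{18}\,\mathbb E_\phi[aa^T]\preceq J(\phi)\preceq\tfrac13\,\mathbb E_\phi[aa^T]. \tag{9}
\]

*A good design exists.* We mix two distributions of cycle-free routes. Fix \(g\in\mathbb R^L\).

The first distribution is uniform on \(O(n)\) short routes. At each node carrying monitors, take the three two-link routes between them. For each other special link, take one three-link route through it; this is possible because both its endpoints carry monitors.

For each special link, \(g_l\) is a combination of at most seven values \(g^Ta\), with bounded coefficients. Each value is used for a bounded number of links. Hence
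\[
\mathbb E(g^Ta)^2\ge\Omega(1/n)\sum_{l\text{ special}}g_l^2 . \tag{10}
\]

For the second distribution, consider an ordinary link \(l=\{u,v\}\) with \(u<v\). Put \((\alpha,\beta)=(u-1,v+1)\) if \(v-u\le2\), and \((\alpha,\beta)=(u+1,u+2)\) if \(v-u=3\). The strip contains the four paths
\[
\alpha uv\beta,\qquad\alpha vu\beta,\qquad\alpha u\beta,\qquad\alpha v\beta .
\]
When \(v-u=3\), prepend \(u-1\) and append \(v+1\) to each. In all cases we obtain four simple paths from \(u-1\) to \(v+1\) inside the window \([u-1,v+1]\).

The sum of the first two rows minus the sum of the last two is \(2\cdot\mathbf 1_{\{l\}}\). Choose one of the four paths uniformly, and give it sign \(+1\) or \(-1\) according to this sum. The covariance of that sign with the path's sum of \(g\) is \(g_l/2\). The latter sum therefore has variance at least \(g_l^2/4\).

Divide the ordinary links into 15 classes according to \(v-u\) and \(u\bmod5\). Two windows of one class share at most an endpoint. Choose a class uniformly, and choose independently among the four paths in each of its windows. Complete these choices with unit steps to a path from 1 to \(n\) in every strip.

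Join the strips through their ports in the order of a Hamiltonian cycle of \(X\), beginning and ending at monitors. The resulting route is cycle-free. Given the class, the variances add, so
\[
\mathbb E(g^Ta)^2\ge\frac1{60}\sum_{l\text{ ordinary}}g_l^2 . \tag{11}
\]
By (9)–(11), the equal mixture of the two distributions has an invertible FIM and total error \(O(n^2)\). In particular, the network is identifiable from cycle-free routes.

*A good design reveals a long path.* Suppose a design on \(P_1\) has total error \(O(\rho n^2)\). Then
\[
\operatorname{Tr}J\ge\frac{|L|^2}{\operatorname{Tr}J^{-1}}=\Omega(n^2/\rho).
\]
By (9), some listed route has \(\Omega(n^2/\rho)\) links. Each gadget has \(O(n)\) links, so this route visits \(\Omega(n/\rho)\) gadgets.

Its links between gadgets form a walk in \(X\) with no repeated edge. Since \(X\) is cubic, no node occurs twice in the interior of this walk. Deleting its two ends leaves a simple path with \(\Omega(n/\rho)\) nodes for large \(n\). By [18], finding such a path in polynomial time implies P = NP. □

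## References

[1] T. He, C. Liu, A. Swami, D. Towsley, T. Salonidis, A. Iu. Bejan, and P. Yu, "Notes on Fisher information-based measurement design for network tomography." See also "Fisher information-based experiment design for network tomography," *ACM SIGMETRICS*, 2015.

[2] M. J. Amjad, C. Diot, D. Konomis, B. Kveton, A. Soule, and X. Yang, "Optimal probing with statistical guarantees for network monitoring at scale," arXiv:2109.07743.

[3] X. Wang et al., "Online experimental design for network tomography," arXiv:2504.21549.

[4] A. Gopalan and S. Ramasubramanian, "On identifying additive link metrics using linearly independent cycles and paths," *IEEE/ACM Trans. Networking*, 2012.

[5] L. Ma, T. He, K. K. Leung, A. Swami, and D. Towsley, "Inferring link metrics from end-to-end path measurements: Identifiability and monitor placement," *IEEE/ACM Trans. Networking*, 2014.

[6] Y. Zheng, Z. Gong, S. Guha, and D. Towsley, "Quantum-enhanced network tomography," arXiv:2604.25194.

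[7] N. Harvey, M. Pătraşcu, Y. Wen, S. Yekhanin, and V. Chan, "Non-adaptive fault diagnosis for all-optical networks via combinatorial group testing on graphs," *IEEE INFOCOM*, 2007.

[8] M. Wang, W. Xu, E. Mallada, and A. Tang, "Sparse recovery with graph constraints," arXiv:1207.2829.

[9] F. Jaeger, "Flows and generalized coloring theorems in graphs," *J. Combin. Theory Ser. B*, 1979.

[10] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[11] J. Bang-Jensen, A. Frank, and B. Jackson, "Preserving and increasing local edge-connectivity in mixed graphs," *SIAM J. Discrete Math.*, 1995.

[12] I. Post and C. Swamy, "Linear programming-based approximation algorithms for multi-vehicle minimum latency problems," *ACM-SIAM SODA*, 2015.

[13] A. M. Mood, "On Hotelling's weighing problem," *Ann. Math. Statist.*, 1946.

[14] M. Haimovich and A. H. G. Rinnooy Kan, "Bounds and heuristics for capacitated routing problems," *Math. Oper. Res.*, 1985.

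[15] V. Arya et al., "Local search heuristics for k-median and facility location problems," *SIAM J. Comput.*, 2004.

[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[17] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[18] C. Bazgan, M. Santha, and Z. Tuza, "On the approximation of finding a(nother) Hamiltonian cycle in cubic Hamiltonian graphs," *J. Algorithms*, 1999.
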